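# Near-Optimal Counter Sizes for Joint Worst-case and Steady-state Caching Guarantees under Elastic Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

An elastic cache charges for storage time and for misses. *Cache on $M^{th}$ request* policies decide what to store using a small per-object counter. We ask how many counter states a single policy needs to be within a factor $1+\varepsilon$ of the optimal online steady-state cost for **every** distribution of i.i.d. inter-request times, while keeping its competitive ratio near the optimum $\rho=e/(e-1)$. Counters may be randomized, are time-invariant and are never discarded, and the request timer is not counted.

We (i) show that, up to logarithmic factors, $1/\varepsilon$ states are necessary and sufficient for ratio $\rho+\varepsilon$ against an oblivious adversary, given one read-only random seed shared by the whole cache, (ii) show that, up to logarithmic factors, $1/(\varepsilon(\varepsilon+\delta))$ states are necessary and sufficient for ratio $\rho+\delta$ against an adversary that sees the counter, and (iii) show that no insertion policy with a single fixed time-to-live achieves $\varepsilon<0.618$. Our smallest counters converge very slowly. A variant with a constant factor more bits has a polynomially bounded learning cost.

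**Keywords:** Caching, Worst-case bounds, Finite-state policies, Rent-or-buy

## 1 Introduction

When storage and bandwidth are rented on demand, a content provider can decide separately for each object how long to keep it after a request. Catalogs are large, so the information behind this decision should fit in a few bits per object.

Carlsson and Eager [1] studied the most common policies of this kind, which insert an object on its $M^{th}$ request and evict it after a fixed time-to-live (TTL). They judged these policies by two criteria: the competitive ratio on arbitrary request sequences, and the steady-state cost under i.i.d. inter-request times. The criteria conflict. A selective policy comes close to the online optimum for several standard distributions, but its competitive ratio is $M+1$.

This leaves the underlying design problem open. Can one counter be near-optimal for all inter-request distributions? Must the worst case suffer? How many states does this take?

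In this paper, we answer these questions up to logarithmic factors. Write $\rho=e/(e-1)\approx1.582$ for the best competitive ratio of any online policy.

| Policy | Counter states | Steady-state cost over online optimum, for the worst distribution | Competitive ratio |
|---|---|---|---|
| Cache on $M^{th}$ request [1] | $M$ | at least $1.618$ (Theorem 3.1) | $M+1$ |
| Randomized TTL [2] | $1$ | $\rho$ | $\rho$ |
| Theorems 6.3 and 7.1 (shared seed) | $\tilde\Theta(1/\varepsilon)$ | at most $1+\varepsilon$ | $\rho+\varepsilon$, oblivious adversary |
| Theorems 6.2 and 7.2 | $\tilde\Theta\big(1/(\varepsilon(\varepsilon+\delta))\big)$ | at most $1+\varepsilon$ | $\rho+\delta$, adversary sees the counter |

In the last two rows, the number of states is both sufficient and necessary. The tilde hides polylogarithmic factors in $1/\varepsilon$ and, in the last row, in $1/\delta$.

The third row says that learning takes almost no memory. Even a policy that is told the distribution needs $\Omega(1/\varepsilon)$ distinct TTLs to cover all cases. A counter of $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits both finds a good TTL and holds it. No assumption is made on the distribution, and the cost may have many local minima as a function of the TTL. The same policy also tracks the best TTL on arbitrary fixed request sequences, up to an additive constant per change of TTL.

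The fourth row is a three-way trade-off. For $\delta\ge\varepsilon$, the product of the number of states, the steady-state excess and the worst-case excess is $\tilde\Theta(1)$. In particular, for any fixed competitive ratio above $\rho$, $\tilde\Theta(1/\varepsilon)$ states are necessary and sufficient against either adversary, and no seed is needed.

These are results about the steady state and the worst case. The smallest counters use transition probabilities that are exponentially small in $1/\varepsilon$. Theorem 6.4 spends more states to obtain a polynomial bound on the cost of learning.

Sections 2 and 3 give the system model and the class of policies. Section 4 collects baselines and candidate TTLs. Section 5 constructs the learning counter, Section 6 adds worst-case guarantees, and Section 7 proves the lower bounds. Section 8 discusses related work and Section 9 concludes.

## 2 System Model

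We use the cost model of [1], with time scaled so that a miss costs $1$ and storage costs $1$ per time unit. Costs add over objects, so it suffices to treat one object.

After each request, a policy chooses a TTL $\tau\in[0,\infty]$, where $\tau=0$ means that the object is not stored. If the next request follows after a *gap* $a>0$, the cost is

$$
\ell_\tau(a)=\begin{cases}a,& a\le\tau,\\ 1+\tau,& a>\tau.\end{cases}
$$

We end every finite request sequence with a gap $a=\infty$. The cost of this gap accounts for the initial miss and for the storage after the last request. The total delivery cost is then the sum of the gap costs. By [1, Section 4.1], the *optimal offline* cost is

$$
\mathrm{OPT}=\sum_t b(a_t),\qquad b(a)=\min(a,1).
$$

In the steady-state analysis, gaps are i.i.d. with distribution $F$, and $\bar F(x)=P(a>x)$. Our upper bounds allow any $F$ on $(0,\infty]$, and our lower bounds use only finite gaps. Put

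$$
C(\tau)=E[\ell_\tau(a)]=\int_0^\tau\bar F(x)\,dx+\bar F(\tau),\qquad C^*=\inf_\tau C(\tau),\qquad \bar b=E[b(a)].
$$

The next gap is independent of the past, so $C^*$ is the *optimal online* cost per request, even for policies that know $F$ and have unlimited memory [1, Section 6.1]. When the mean gap is finite, measuring cost per time unit gives the same ratios.

## 3 Counter Policies

An **$S$-state policy** has $S$ states, an initial distribution, and a TTL distribution $\mu_s$ for each state $s$. In state $s$, it draws a TTL from $\mu_s$. At the next request, it moves to a random new state whose law may depend on $s$, the gap and the TTL, but not on the time.

The state is retained while the object is uncached. We do not count the timer that measures the gap, or the transition rules, which all objects share.

A **seeded** $S$-state policy makes one initial random choice among finitely many $S$-state policies. The seed never changes, and one seed can serve the whole cache.

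The *steady-state cost* of a policy is the limit of its expected average cost over $n$ i.i.d. gaps. We use two criteria.

- A policy is **$\varepsilon$-accurate** if its steady-state cost is at most $(1+\varepsilon)C^*$ for every $F$.
- A policy is **$c$-competitive** if $E[\text{cost}]\le c\,E[\mathrm{OPT}]$, with no additive term. An *oblivious* adversary fixes the sequence in advance. A *white-box* adversary chooses a bounded number of gaps one at a time. It sees the seed, the past and the current state, but not the TTL drawn for the current gap.

The policies of [1] have $M$ states and use only the TTLs $0$ and $T$. Their state is a function of the past gaps, so the two adversaries are equivalent for them. No choice of insertion rule makes such policies accurate.

**Theorem 3.1.** *An online policy that uses only the TTLs $0$ and $T$, for a fixed $T<\infty$, is not $\varepsilon$-accurate for any $\varepsilon<(\sqrt5-1)/2$.*

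*Proof.* The policy pays at least $\min(C(0),C(T))$ per gap, and $C(0)=1$. Both distributions below have $C(T)\ge1$.

First let the gap exceed $T$ with probability $1/(1+T)$, and equal $x$ otherwise. Then $C^*\le x+1/(1+T)$, and letting $x\to0$ gives ratio $1+T$. Next, if $T<1$, take a constant gap slightly above $T$. This gives ratios tending to $1/T$. Finally, $\max(1+T,1/T)\ge(1+\sqrt5)/2$. ∎

Throughout the rest of the paper, $0<\varepsilon\le1/200$ and $0<\delta\le1$.

## 4 Baselines and Candidate TTLs

### 4.1 Randomized baseline

Direct integration shows that if $\tau$ has density $e^t/(e^h-1)$ on $[0,h]$, then

$$
E_\tau[\ell_\tau(a)]=\frac{\min(a,h)}{1-e^{-h}}\qquad\text{for every }a. \tag{1}
$$

The case $h=1$ is the classical policy of [2], which we call the *baseline*. Its expected cost on a gap $a$ is exactly $\rho\,b(a)$. Since $\ell_\tau\ge b$ for all $\tau$,

$$
\bar b\le C^*\le\rho\,\bar b. \tag{2}
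$$

No competitive ratio below $\rho$ is possible, since exponential gaps with mean $1$ give $C^*=1=\rho\bar b$.

### 4.2 Candidate TTLs

Fix $\gamma\in(0,1/4]$. Put $q=1+\gamma$, $H=\ln(1+1/\gamma)$ and $\kappa=(1+H)^2/\gamma$. Let $N=2^L$ be the least power of two with $q^N\ge1+H$, so that $N=O(\gamma^{-1}\log(1/\gamma))$. The *candidates* are

$$
\tau_i=q^i-1,\qquad 1\le i\le N.
$$

Write $\ell_i=\ell_{\tau_i}$ and $C_i=C(\tau_i)$.

**Lemma 4.1.** *Pointwise, $b\le\ell_i\le\kappa b$ and $\ell_{i+j}\le q^j\ell_i$ for $j\ge0$. For every $F$, $\min_iC_i\le q^2C^*$.*

*Proof.* Checking cases gives

$$
\ell_\tau\le\frac{1+\tau}{\min(\tau,1)}\,b\quad(\tau>0),\qquad\qquad \ell_{\tau'}\le\frac{1+\tau'}{1+\tau}\,\ell_\tau\quad(\tau\le\tau').
$$

Since $\tau_i\ge\gamma$ and $1+\tau_N\le(1+H)^2$, the pointwise claims follow.

If $\tau\ge H$, then $\ell_\tau(a)\ge\min(a,H)$. By (1) with $h=H$, some $t\le H$ then has $C(t)\le qC(\tau)$. Rounding any $t\le H$ up to a candidate loses at most another factor $q$. ∎

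A *learner* is a policy in which each state uses one candidate. Given $F$, call a candidate $i$, or a state that uses it, **good** if $C_i\le q\min_jC_j$, and **bad** otherwise. A good state costs at most $q^3C^*$ per gap, and any state costs at most $\kappa\bar b$.

## 5 Steady-state: Tree Policy

We would like the counter to occupy candidate $i$ with probability proportional to $C_i^{-\beta}$, where $\beta$ is slightly larger than $1/\gamma$. Comparing two candidates in this way takes about $\beta$ states, which would give about $\gamma^{-2}$ states in all.

The saving comes from the one-sided bound $\ell_{i+j}\le q^j\ell_i$. A slightly shorter TTL may be far worse, but it cannot be far better. A comparison between nearby candidates can therefore be cut off early, and the cutoff matters only when the shorter TTL has clearly lost. We arrange the comparisons in a tree so that most are between nearby candidates.

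A *rate matrix* has nonnegative off-diagonal entries and zero row sums.

**Theorem 5.1.** *Let $\eta\in(0,1/2]$. There are*

$$
S=O\big(\gamma^{-1}\log^2(1/\gamma)\,\log(1/(\gamma\eta))\big)
$$

*states, each assigned a candidate, together with a root state, a constant $\omega\in(0,1]$ and rate matrices $Q(a)$, such that:*

1. *Every state has total exit rate at most $b(a)$. Every state other than the root has rate at least $\omega b(a)$ into the root.*
2. *For every $F$, the unique stationary distribution of $E[Q(a)]$ gives the bad states total probability at most $\eta$.*

The **tree policy at speed** $\theta\in(0,1]$ starts at the root and, after a gap $a$, moves according to $I+\theta Q(a)$. By the theorem, its steady-state cost is at most $(q^3+\kappa\eta)C^*$ at every speed.

*Proof.* Let $\beta$ be the least integer with $q^\beta\ge4N^6/\eta$, and put $\lambda=\beta\ln q=O(\log(N/\eta))$.

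**The tree.** There is one state, called a *node*, for each candidate. Node $N$ is the root. For $i<N$, let $j(i)$ be the largest power of two dividing $i$, and let the parent of $i$ be $p(i)=i+j(i)$. The value of $j$ at least doubles with each step towards the root. Hence:

- The depth is at most $L$, and each node has at most $L$ neighbors.
- On any path leading up to node $k$, the values $j(i)$ of the nodes below $k$ sum to less than $j(k)$.

We also have $\sum_{i<N}j(i)=NL/2$.

**The ladders.** Each edge $\{i,p(i)\}$ carries two *ladders*, one in each direction. Each ladder has states $0,\dots,d$, called *rungs*, where $d=\lceil6\lambda j(i)\rceil$. The total number of states is at most $5N+6\lambda NL$, as claimed.

Consider the ladder from node $x$ to node $x'$. Its rungs use the same TTL as $x$. Put

$$
z(a)=\min(\ell_x(a),\ell_{x'}(a)),\qquad u(a)=\ell_x(a)-z(a).
$$

Its transitions are as follows.

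| Transition | Rate |
|---|---|
| $x\to$ rung $0$ | $z(a)$ |
| rung $k\to$ rung $k+1$, for $k<d$ | $\alpha\,u(a)$ |
| rung $k\to x$ | $z(a)$ |
| rung $k\to x'$ | $\sigma_k\,z(a)$, where $\sigma_k=\sigma\binom\beta k\alpha^{-k}$ |

Here $D$ is the largest value of $d$, and $\alpha=1/(4\kappa(D+1))$. The constant $\sigma>0$ is so small that $\sigma_k\le1/(4(D+1))$ for all $k\le D$.

Since $z\ge b>0$, every state can reach every node. Thus, for each $F$, the mean rates have a unique stationary distribution $\pi$, and it is positive on the nodes.

**Flow through one ladder.** Write $\bar z=E[z]$ and $y=E[u]/\bar z$. Then $C_x=\bar z(1+y)$ and $y\le\kappa$.

Each rung has one incoming transition. Its total exit rate lies between $\bar z$ and $\bar z(1+1/(2(D+1)))$. The balance equations therefore give

$$
\tfrac12\,\pi(x)(\alpha y)^k\le\pi(\text{rung }k)\le\pi(x)(\alpha y)^k .
$$

So the ladder has total probability at most $2\pi(x)$. Its flow into $x'$ lies between one half and the whole of

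$$
\sigma\bar z\,\pi(x)P_d(y),\qquad\text{where } P_d(y)=\sum_{k=0}^d\binom\beta k y^k .
$$

We claim that

$$
\tfrac12\exp\big(\min\{\beta\ln(1+y),\,d/2\}\big)\le P_d(y)\le(1+y)^\beta. \tag{3}
$$

Indeed, $P_d(y)/(1+y)^\beta$ is the probability that a $\mathrm{Binomial}(\beta,\,y/(1+y))$ variable is at most $d$. The mean of this variable is at most $\beta\ln(1+y)$. Markov's inequality proves the lower bound when $\beta\ln(1+y)\le d/2$. Monotonicity of $P_d$ extends it to larger $y$.

**Balance across one edge.** Fix $i<N$, and write $p=p(i)$ and $j=j(i)$. The two ladders of this edge have the same $z$. Put

$$
U=\beta\ln(C_i/\bar z),\qquad V=\beta\ln(C_p/\bar z).
$$

Lemma 4.1 gives $\ell_p\le q^jz$, so $0\le V\le\lambda j$. Also $U\ge0$.

Take the nodes in the subtree of $i$, together with all ladders that start at those nodes. The only flow out of this set passes through the ladder from $i$ to $p$. The only flow into it passes through the ladder from $p$ to $i$. Equating these flows, and using (3) with $d/2\ge3\lambda j$, gives

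$$
V-U-\ln4\;\le\;\ln\frac{\pi(i)}{\pi(p)}\;\le\;V-\min(U,3\lambda j)+\ln4. \tag{4}
$$

**Summing along paths.** Let $\phi_i=\beta\ln C_i$, and let $i^*$ minimize it. On each edge, $V-U=\phi_p-\phi_i$. The left side of (4) thus gives

$$
\ln\frac{\pi(i^*)}{\pi(N)}\ge\phi_N-\phi_{i^*}-L\ln4 .
$$

We show that every bad node $i$ satisfies

$$
\ln\frac{\pi(i)}{\pi(N)}\le\phi_N-\phi_{i^*}-\lambda+L\ln4. \tag{5}
$$

Call an edge *saturated* if $U>3\lambda j$. If the path from the root to $i$ has no saturated edge, then (4) telescopes. In that case (5) follows from $\phi_i>\phi_{i^*}+\lambda$.

Otherwise, let $\{k,p(k)\}$ be the saturated edge nearest the root. Apart from the terms $\ln4$, the right sides of (4) contribute as follows.

- The edges above it contribute $\phi_N-\phi_{p(k)}\le\phi_N-\phi_{i^*}$.
- The edge itself contributes at most $-2\lambda j(k)$.
- The edges below it contribute at most $\lambda j(k)$ in total.

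Since $j(k)\ge1$, this proves (5).

Each bad node therefore has probability at most $16^Le^{-\lambda}=N^4q^{-\beta}$. Including its ladders multiplies this by at most $1+2L\le2N$. The bad states have total probability at most $2N^6q^{-\beta}\le\eta/2$.

**Normalization.** All rates are at most a constant times $b(a)$. Scale them by a common factor so that exit rates are at most $b(a)$. This does not change $\pi$.

Let $Q_0$ be the rate matrix that sends every other state to the root at rate $1$. Replace $Q(a)$ by $(1-\omega)Q(a)+\omega b(a)Q_0$, where $\omega\le1/2$. This gives property 1.

For all $F$ and $\omega$, the matrix $E[Q(a)]/\bar b$ lies in one compact set. This set consists of the rate matrices whose exit rates are at most $1$, and in which the transitions originally of rate $z$ or $\sigma_0z$ have rate at least a fixed positive constant. On this set the stationary distribution is unique, and hence uniformly continuous. A sufficiently small $\omega$ therefore changes $\pi$ by at most $\eta/2$ in total variation, for every $F$. This gives property 2. ∎

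## 6 Worst-case Bounds

From now on $\gamma=\varepsilon/32$, so that $q^3\le1+\varepsilon/8$.

### 6.1 White-box adversary

We protect a learner with a second counter that records savings relative to a budget of $(\rho+\delta)b(a)$ per gap. Put

$$
\eta=\frac{\varepsilon\delta}{32\kappa},\qquad r=1+\frac{\varepsilon+\delta}{8},\qquad K=\Big\lceil\frac{\ln(1/\eta)}{\ln r}\Big\rceil .
$$

The **guarded policy** has states $(s,k)$. Here $s$ is the state of the learner, which evolves as usual. The *level* $k\in\{0,\dots,K\}$ starts at $0$.

- If $k=0$, use the baseline. After a gap $a$, increase $k$ with probability $\delta b(a)/\kappa$.
- If $k\ge1$, use the learner's TTL, and let $\ell_s$ denote its cost. Put $g=(\rho+\delta)b(a)-\ell_s(a)$. If $g>0$ and $k<K$, increase $k$ with probability $g/\kappa$. If $g<0$, decrease $k$ with probability $-g/\kappa$.

These are valid probabilities, by Lemma 4.1 and $\kappa\ge3$.

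**Lemma 6.1.** *The guarded policy is $(\rho+\delta)$-competitive against a white-box adversary.*

*Suppose also that, under $F$, the expected number of the first $n$ gaps that the learner starts in a bad state is at most $\eta n+W/\bar b$. Then the guarded policy has expected cost at most*

$$
(1+\varepsilon)nC^*+O\big(\kappa(W+1/\varepsilon)/\delta\big)
$$

*on those gaps.*

*Proof.* Condition on the past and on the current gap $a$. The expected cost plus $\kappa$ times the expected change of level is at most $(\rho+\delta)b(a)$. The level starts at zero and stays nonnegative, so summing proves the first claim.

For the second claim, bad states contribute at most

$$
\kappa\bar b\,(\eta n+W/\bar b)\le\varepsilon nC^*/32+\kappa W .
$$

If $\rho\bar b\le(1+\varepsilon/2)C^*$, then the baseline and all good states cost at most $(1+\varepsilon/2)C^*$ per gap, and we are done.

So assume $\rho\bar b>(1+\varepsilon/2)C^*$. Let $G^+$ and $G^-$ be the means of the positive and negative parts of $g$. In a good state, (2) gives

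$$
G^+-G^-\ge(\delta+3\varepsilon/8)\,\bar b,\qquad G^-\le E[\ell_s]\le2\bar b .
$$

Hence $G^+\ge rG^-$. The expected change of $r^{-k}$ over one gap is then as follows.

- If $k=0$, it is $-(r-1)\delta\bar b/(r\kappa)$.
- If $0<k<K$ and $s$ is good, it is $(r-1)r^{-k}(G^--G^+/r)/\kappa\le0$.
- In all other cases, it is at most $(r-1)r^{-k}\bar b$, since $G^-\le\kappa\bar b$.

The total change over $n$ gaps is at least $-1$, and $r^{-K}\le\eta$. So the expected number $Z$ of gaps started at level $0$ satisfies

$$
\frac{\delta Z}{r\kappa}\le2\eta n+\frac{W+1/(r-1)}{\bar b}.
$$

Since $r\le2$, these gaps cost

$$
\rho\bar bZ\le\rho\varepsilon nC^*/8+O\big(\kappa(W+1/\varepsilon)/\delta\big).
$$

The remaining gaps in good states cost at most $(1+\varepsilon/8)nC^*$. Adding the three contributions completes the proof. ∎

**Theorem 6.2.** *There is an unseeded policy with*

$$
O\!\left(\frac{\log^4(1/(\varepsilon\delta))}{\varepsilon(\varepsilon+\delta)}\right)
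$$

*states that is $\varepsilon$-accurate and $(\rho+\delta)$-competitive against a white-box adversary.*

*Proof.* Guard the tree policy at speed $1$. For each $F$, the learner is a finite Markov chain with a unique stationary distribution. Its expected occupation counts therefore differ from the stationary ones by an amount bounded in $n$. By Theorem 5.1, Lemma 6.1 applies with some finite $W$. The number of states is $S(K+1)$, and $K=O(\log(1/\eta)/(\varepsilon+\delta))$. ∎

### 6.2 Oblivious adversary

Against an oblivious adversary, a seed can replace the second counter. The seed selects the speed of the tree policy. At most speeds, any fixed request sequence looks locally stationary to the policy.

A *schedule* assigns a TTL to each gap of a sequence, and may be chosen in hindsight.

**Theorem 6.3.** *There is a seeded policy with $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ states that has all of the following properties.*

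1. *It is $\varepsilon$-accurate.*
2. *It is $(\rho+\varepsilon)$-competitive against an oblivious adversary.*
3. *For every fixed request sequence and every schedule whose TTL changes at most $m$ times, its expected cost is at most $1+\varepsilon$ times the cost of the schedule, plus $(m+1)B_\varepsilon$. The constant $B_\varepsilon$ depends only on $\varepsilon$.*

The proof is in the Appendix. The constant $B_\varepsilon$ that it gives is extremely large. It does not enter property 2.

### 6.3 Faster learning with a larger counter

**Theorem 6.4.** *There is an unseeded policy with $\tilde O(\varepsilon^{-3}(\varepsilon+\delta)^{-1})$ states that is $(\rho+\delta)$-competitive against a white-box adversary. For every $F$ and $n$, its expected cost on $n$ i.i.d. gaps is at most $(1+\varepsilon)nC^*+\tilde O(\varepsilon^{-5}\delta^{-1})$.*

*Proof.* Take $\eta$ as in Section 6.1. Choose an integer $\beta=O(\gamma^{-1}\log(1/(\gamma\eta)))$ with $4\kappa\beta^2Nq^{-\beta}\le\eta$.

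The learner runs a series of *duels*. It stores an incumbent $i$, a uniformly drawn challenger $j$, and a score that starts at $0$. It uses the TTL $\tau_i$. After a gap $a$, the score rises by one with probability $\ell_i(a)/(3\kappa)$, and falls by one with probability $q\ell_j(a)/(3\kappa)$. At score $\beta$ the challenger becomes the incumbent, and at score $-\beta$ it is dropped. A new duel then begins. This takes at most $2\beta N^2$ states.

By the gambler's ruin formulas, the challenger wins with probability $C_i^\beta/(C_i^\beta+(qC_j)^\beta)$, and a duel takes at most $\beta^2$ score moves in expectation. Each gap causes a move with probability between $\bar b/(2\kappa)$ and $\bar b$. So a duel lasts at most $2\kappa\beta^2/\bar b$ gaps in expectation. Also, the expected number of duels begun during the first $n$ gaps is at most $1+n\bar b$.

In one duel, a good incumbent is replaced by a bad one with probability at most $q^{-\beta}$. A bad incumbent is replaced by a good one with probability at least $1/(2N)$. Sum the expected changes of the indicator that the incumbent is bad, over the duels begun during the first $n$ gaps. This shows that, in expectation, at most $2N(2+q^{-\beta}n\bar b)$ of these duels have a bad incumbent.

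Multiplying by the bound on their duration gives the hypothesis of Lemma 6.1 with $W=8\kappa\beta^2N$. That lemma completes the proof. ∎

## 7 Lower Bounds on the Number of States

Both bounds use small perturbations of Poisson requests. Put $w=5\varepsilon$ and $\nu=\lfloor1/(10w)\rfloor-1$, so that $\nu\ge1/(100\varepsilon)$. For $1\le i\le\nu$, let

$$
I_i=[iw,(i+1)w)\subset(0,1/10).
$$

Obtain $F_i$ from the exponential distribution with mean $1$ by moving the mass of $I_i$ to its left endpoint. Then $\bar F_i(x)=e^{-(i+1)w}$ on $I_i$, and $\bar F_i(x)=e^{-x}$ elsewhere. The area between $e^{-x}$ and $\bar F_i(x)$ is at most $w^2/2$. Under $F_i$, we therefore have

$$
\begin{aligned}
&1-w\le C(\tau)\le1\quad\text{for all }\tau, &\qquad& C(\tau)\ge1-w^2/2\quad\text{for }\tau\notin I_i,\\
&C(iw)\le1-0.9w, && 1/\rho-w^2/2\le\bar b\le1/\rho .
\end{aligned}\tag{6}
$$

**Theorem 7.1.** *Every $\varepsilon$-accurate policy, seeded or not, has at least $1/(400\varepsilon)$ states.*

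*Proof.* For a fixed seed, let $\pi_i$ be the limiting average distribution of the state under $F_i$. This distribution is stationary. Let $A_i=\{s:\mu_s(I_i)>1/2\}$. The sets $A_i$ are disjoint.

By (6), a TTL outside $I_i$ costs at least $C^*+4\varepsilon$ under $F_i$, and $C^*\le1$. Accuracy forces the TTL to lie in $I_i$ with steady-state probability at least $3/4$. Hence $\pi_i(A_i)\ge1/4$ on average over the seed. So for some seed of positive probability,

$$
\sum_{i=1}^\nu\pi_i(A_i)\ge\nu/4. \tag{7}
$$

Each state contributes at most $1$ to this sum. ∎

The next proof shows that a competitive policy cannot spend much time in any one state of $A_i$. Each of the $\nu$ possible TTLs therefore needs many states of its own.

**Theorem 7.2.** *Every $\varepsilon$-accurate policy, seeded or not, that is $(\rho+\delta)$-competitive against a white-box adversary has*

$$
\Omega\!\left(\frac1{\varepsilon(\varepsilon+\delta)}\right)
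$$

*states. This remains true if the competitive guarantee allows an additive constant.*

*Proof.* Fix a seed satisfying (7). The policy is also $c$-competitive for $c=\rho+\delta+\varepsilon<2.6$. Let $\ell_s(a)$ be the expected cost of a gap $a$ in state $s$, and put $g_s(a)=c\,b(a)-\ell_s(a)$.

Consider only the states that some list of finite gaps reaches with positive probability. These support every $\pi_i$. For such a state, let $\Phi(s)$ be the supremum of

$$
E\Big[\sum_t\big(\text{cost}_t-c\,b(a_t)\big)\Big]
$$

over white-box strategies that start in $s$ and use a bounded number of finite gaps.

This supremum is finite. Otherwise, an adversary could play a list that reaches $s$, and continue with an arbitrarily profitable strategy if the seed is the chosen one and $s$ is reached. In all other cases it stops. The list and the final infinite gap reduce its profit by a bounded amount, so this would contradict competitiveness.

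Let $s'$ denote the next state. The adversary can play any finite gap $a$ and then continue near-optimally, so

$$
E[\Phi(s')\mid s,a]-\Phi(s)\le g_s(a). \tag{8}
$$

Now let $a\sim F_i$. By (6), $1\le c\bar b\le1+\varepsilon+\delta$, and every state satisfies

$$
0\le E[g_s(a)]\le6(\varepsilon+\delta). \tag{9}
$$

Fix a reachable $s_0\in A_i$, and define $\Psi(s)=\min(\Phi(s),\Phi(s_0))$. We bound the expected change of $\Psi$ over one gap.

- If $\Phi(s)<\Phi(s_0)$, it is at most $6(\varepsilon+\delta)$, by (8) and (9).
- If $\Phi(s)\ge\Phi(s_0)$, then $\Psi$ cannot increase.
- If $s=s_0$, consider also the event $a\in(1/10,1/6]$, which has probability at least $1/18$. On this event, the gap ends in a miss with probability more than $1/2$, so $g_{s_0}(a)\le2.6/6-1/2=-1/15$. By (8), the expected change of $\Psi$ from $s_0$ is at most $-1/270$.

Under the stationary distribution $\pi_i$, the expected change is zero. Hence

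$$
0\le6(\varepsilon+\delta)-\pi_i(s_0)/270 .
$$

Each state thus contributes at most $1620(\varepsilon+\delta)$ to (7). There are at least $\nu/(6480(\varepsilon+\delta))$ states. ∎

## 8 Related Work

The cost model, the two criteria and the focus on per-object counters come from Carlsson and Eager [1]. Selective insertion in fixed-size caches is analyzed in [3]. Other work on elastic caches adapts a TTL by stochastic approximation [4], or chooses TTLs using rent-or-buy rules and predictions [5].

Each gap is a rent-or-buy decision, for which Karlin et al. [2] obtained the ratio $\rho$. The closest work on learning is by Krishnan, Long and Vitter [6]. Their policy converges to the optimal online cost for i.i.d. inputs on a bounded interval, using $O(\sqrt t)$ space at decision $t$. Harada, Kawase and Sumita [7] combine baseline guarantees with low regret in repeated stopping problems. Peng and Rubinstein [8] compete with a general set of experts on oblivious sequences using polylogarithmically many bits. These works bound convergence rates. Our question is the least number of states when convergence time is unrestricted, and we are not aware of earlier matching bounds for it.

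Time-invariant randomized machines were studied by Hellman and Cover [9]; see [10] for a survey. Managoli and Prabhakaran [11] treat binary hypothesis testing against an adversary that sees the state. The term *white-box* is from [12].

Several of our tools have earlier sources. The tree is Fenwick's [13]. Producing polynomial or exponential weights from samples of an unknown distribution is the subject of Bernoulli factories [14, 15]. Spending accumulated savings over a safe baseline is the idea behind conservative bandits [16], and keeping one incumbent against successive challengers is used in [17]. The potential $\Phi$ is the standard one for adaptive adversaries [18]. The random time scale in the Appendix follows Drucker [19] and the local repetition lemma of Feige, Koren and Tennenholtz [20]. The main new steps are the truncated comparisons of Theorem 5.1 and the bound on the occupancy of a single state in Theorem 7.2.

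## 9 Conclusions

We have determined, up to logarithmic factors, how many counter states an elastic cache needs to be near-optimal in steady state for every i.i.d. inter-request distribution while remaining competitive. Controlling insertion with a fixed TTL is not enough. With a variable TTL and a shared seed, about $\log_2(1/\varepsilon)$ bits give both guarantees to within $\varepsilon$ against an oblivious adversary. Against an adversary that sees the counter, about $2\log_2(1/\varepsilon)$ bits are necessary and sufficient.

Two questions remain. For unseeded policies against an oblivious adversary, our bounds are $\Omega(1/\varepsilon)$ and $\tilde O(1/(\varepsilon(\varepsilon+\delta)))$, which differ by more than logarithmic factors when $\delta$ is very small. We also do not know whether the smallest counters can have a polynomial learning cost.

## Appendix A: Additional Worst-case Proofs

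### A.1 Proof of Theorem 6.3

Apply Theorem 5.1 with $\eta=\varepsilon/(8\kappa)$. This gives $S=O(\varepsilon^{-1}\log^3(1/\varepsilon))$ states. For every $F$, the stationary cost is at most $(1+\varepsilon/4)C^*$.

Choose integers $J\ge16$ and $G$, to be fixed below in terms of $\varepsilon$, and put $\zeta=J^{-1/2}$. The seed is a uniform $k\in\{0,\dots,G-1\}$. It selects the speed $\theta=\zeta J^{-k}$.

**Blocks.** Fix a gap sequence. The *mass* of a set of gaps is the sum of their values $b(a_t)$.

Cut the sequence greedily into level-$0$ blocks with mass in $[1,2)$. Form each level-$(k+1)$ block from $J$ consecutive level-$k$ blocks. The gaps after the last complete level-$G$ block have mass below $2J^G$, so they cost at most $2\kappa J^G$. Set these aside.

For a remaining gap $t$, let $X_k(t)$ be the sum of $Q(a)$ over its level-$k$ block, divided by the mass of that block. Draw $t$ with probability proportional to $b(a_t)$. Then $X_0,\dots,X_G$ are conditional expectations of $Q(a_t)/b(a_t)$ with respect to successively coarser partitions. Their increments are therefore orthogonal, and

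$$
\sum_{k<G}E\|X_k-X_{k+1}\|_{\mathrm{Frob}}^2\le E\|X_0\|_{\mathrm{Frob}}^2\le2S .
$$

Let $\|\cdot\|$ denote the maximum absolute row sum, and put $\Delta_k=E\|X_k-X_{k+1}\|$. By Cauchy–Schwarz,

$$
\frac1G\sum_{k<G}\Delta_k\le S\sqrt{2/G}. \tag{10}
$$

**Tracking within a block.** Fix the seed $k$ and a level-$(k+1)$ block. Let $X$ be the value of $X_{k+1}$ on this block, and let $\pi$ be the stationary distribution of $X$. This is the distribution of Theorem 5.1 when $F$ is the empirical distribution of the gaps in the block.

Number the level-$k$ sub-blocks $h=1,\dots,J$. Sub-block $h$ has mass $m_h$, with $\zeta\le\theta m_h<2\zeta$. Let $Y_h$ be the value of $X_k$ on it, and let $M_h$ be the product of its transition matrices. Since $\|Q(a)\|\le2b(a)$, expanding the product gives

$$
\|M_h-I-\theta m_hY_h\|\le e^{4\zeta}-1-4\zeta\le16\zeta^2 .
$$

By property 1 of Theorem 5.1, and since $\theta\le1/4$, every entry in the root column of $I+\theta Q(a)$ is at least $\theta\omega b(a)$. Hence $M_h$ contracts the $\ell_1$ distance between distributions by a factor $e^{-\omega\zeta}$.

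Let $\xi_h$ be the $\ell_1$ distance between $\pi$ and the state distribution at the start of sub-block $h$. Since $\pi X=0$,

$$
\xi_{h+1}\le e^{-\omega\zeta}\xi_h+2\zeta\|Y_h-X\|+16\zeta^2 .
$$

Sum over $h$, and use $\xi_1\le2$, $1-e^{-\omega\zeta}\ge\omega\zeta/2$ and $1/(\zeta J)=\zeta$. This gives

$$
\frac1J\sum_{h=1}^J\xi_h\le\frac2\omega\Big(18\zeta+\frac2J\sum_{h=1}^J\|Y_h-X\|\Big).
$$

The state distribution moves by at most $4\zeta$ within a sub-block. The masses of the sub-blocks differ by a factor of at most $2$. Therefore, averaged by mass over all retained gaps, the distance between the state distribution and the $\pi$ of the current block is $O((\zeta+\Delta_k)/\omega)$.

On gap $t$, replacing the state distribution by $\pi$ changes the expected cost by at most $\kappa b(a_t)$ times this distance. By (10), we can fix $J$ and $G$ so that the total change, averaged over the seed, is at most $(\varepsilon/8)\mathrm{OPT}$.

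**Comparison with a schedule.** On a level-$(k+1)$ block where the schedule is constant, the cost under $\pi$ is at most $1+\varepsilon/4$ times that of the schedule. At most $m$ blocks contain a change, and each of these costs at most $B=2\kappa J^G$. The schedule costs at least $\mathrm{OPT}$. Including the gaps set aside, we obtain

$$
E[\text{cost}]\le(1+3\varepsilon/8)\,\text{cost(schedule)}+(m+1)B. \tag{11}
$$

**Removing the additive term from the competitive ratio.** Add one initial state that uses the baseline. After a gap $a$, leave this state for the root with probability $\theta_0b(a)$, where $\theta_0=\varepsilon/(4B)$, and never return.

The new state is transient under every $F$, so property 1 holds.

The probability of leaving equals $\theta_0$ times the expected mass processed in the new state. This expected mass is therefore at most $1/\theta_0$, and the probability of leaving is at most $\theta_0\mathrm{OPT}$. The time of leaving is independent of the seed, so (11) applies to the rest of the sequence. This gives property 3 with $B_\varepsilon=B+\rho/\theta_0$.

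Finally, by (1), the best constant TTL costs at most $\rho$ times the offline cost on any list of gaps. Applying (11) with $m=0$ after the time of leaving gives

$$
E[\text{cost}]\le(1+3\varepsilon/8)\,\rho\,\mathrm{OPT}+B\theta_0\,\mathrm{OPT}\le(\rho+\varepsilon)\,\mathrm{OPT}.
$$

This is property 2. ∎
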